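# Mass, topology and decay at infinity of total variation reconstructions from planar Radon data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the minimizers of total variation regularization for the Radon transform in the whole plane, with $L^2$ data term. For exact measurements of a nonnegative, bounded and compactly supported object, the reconstruction is either zero or positive almost everywhere. In the second case it has lost a mass exactly equal to the regularization parameter, and it is asymptotic to a positive multiple of $|x|^{-5}$. The main tool is a sharp bound for a Möbius invariant energy of the level lines, which also limits their number. We show as well that compact support is possible in every higher dimension.

## 1 Introduction

The known results on Hausdorff convergence of level-sets for total variation regularization in unbounded domains [3, 9, 10, 11] pass through a bound on the supports of the regularized solutions. Such a bound is available in $\mathbb R^d$ when the forward operator is continuous on $L^{d/(d-1)}$, see [9, Sec. 5.1] and [1, Rem. 1].

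The planar Radon transform $\mathcal R$ with measurements in $L^2$ is continuous on $L^{4/3}$ instead. For this operator, Iglesias and Mercier [9, Sec. 5.2] construct a sequence of perturbations, spread over larger and larger annuli, for which the minimizers cannot have a common compact support. Their example leaves open whether minimizers exist, whether each single one is compactly supported, and whether the noise is really responsible. In [1, 2] the Radon transform is restricted to a bounded domain, where these questions do not arise.

Here we ask what the reconstruction looks like far from the object when there is no noise at all. Given $f\in L^1\cap L^\infty(\mathbb R^2)$ and $\alpha>0$, we consider

$$\inf_{u\in L^{4/3}(\mathbb R^2)}\ \frac12\|\mathcal Ru-\mathcal Rf\|_Y^2+\alpha\,\mathrm{TV}(u),\tag{$P_\alpha$}$$

where $Y=L^2([0,2\pi)\times\mathbb R^+)$, so that each line is counted once. No sign constraint is imposed on $u$. We prove that there is a unique minimizer, and that if $f\ge0$ has compact support and $\alpha<\int f$, then

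$$u>0\ \text{ a.e.},\qquad \int u=\int f-\alpha,\qquad \lim_{|x|\to\infty}|x|^5u(x)\in(0,\infty).$$

For $\alpha\ge\int f$ the minimizer is zero. Thus no nonzero reconstruction of a nonnegative object is compactly supported. Behind this lies a statement valid for $f$ of any sign: each closed level line of $u$ encloses a residual mass $|\int(f-u)|$ larger than $\alpha$ times its Möbius energy, normalized to be $1$ on circles. In particular, a nonempty level-set has fewer than $\|f\|_{L^1}/\alpha$ boundary curves. These results need no symmetry, source condition or smallness of $\alpha$.

The data term in $(P_\alpha)$ is a squared $\dot H^{-1/2}$ norm, so the problem is related to the negative Sobolev models of [13]. The closest result on tails that we know is due to Giga, Kuroda and Łasica [7]. They solve the $H^{-1}$ gradient flow of the total variation for piecewise constant radial data, and find that a disc in the plane develops the tail $t|x|^{-3}$, while a ball in higher dimensions remains a ball. On the side of topology, it is shown in [5] that the number of shapes in a piecewise constant image is recovered for small noise, under a non-degenerate source condition.

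### 1.1 Preliminaries

We write $B_r=B(0,r)$. We use freely the coarea formula, the isoperimetric inequality $\operatorname{Per}(E)\ge\sqrt{4\pi|E|}$, and the Sobolev inequality $\|\phi\|_{L^2}\le C\,\mathrm{TV}(\phi)$ for $\phi\in L^q$, $1\le q<\infty$.

**The Radon transform and the Poisson semigroup.** Let $I\phi=|\cdot|^{-1}*\phi$. With our choice of $Y$, polar coordinates give $\mathcal R^*\mathcal R=I$. Hence, for $\phi_1,\phi_2\in L^{4/3}$,

$$\langle\mathcal R\phi_1,\mathcal R\phi_2\rangle_Y=\int\phi_1\,I\phi_2=\frac1{2\pi}\int\frac{\hat\phi_1\overline{\hat\phi_2}}{|\xi|}\,d\xi=:\langle\phi_1,\phi_2\rangle_-,$$

where $\hat\phi(\xi)=\int e^{-ix\cdot\xi}\phi(x)\,dx$. The kernel $|x|^{-1}$ is the sum of an integrable function and a bounded Lipschitz one. So $I$ maps bounded subsets of $L^1\cap L^\infty$ to uniformly bounded, equicontinuous families.

For $t\ge 0$ let $k_t(x)=\frac1{4\pi^2}(|x|^2+t^2)^{-3/2}$, and for $t>0$ let

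$$P_t\phi=2\pi t\,k_t*\phi,\qquad \Lambda_t\phi=\frac{\phi-P_t\phi}{2\pi t}.$$

Then $P_t$ is the Poisson semigroup, with multiplier $e^{-t|\xi|}$. It is a convolution with a probability density, so it does not increase $\mathrm{TV}$. Comparing multipliers, we get

$$I\Lambda_t\phi=\frac1t\int_0^tP_{t'}\phi\,dt'\qquad\text{for }\phi\in L^1\cap L^\infty.\tag{1.1}$$

This holds at every point, since both sides are continuous.

**Planar curves and their energy.** The first fact we need is the regularity of almost minimizers of the perimeter.

**Proposition 1.** *Let $v$ be bounded and continuous. Let $E\subset\mathbb R^2$, with $0<|E|<\infty$, minimize $F\mapsto\operatorname{Per}(F)-\int_Fv$ among sets of finite measure. Then, up to a null set, $E$ is a bounded open set whose boundary consists of finitely many disjoint $C^2$ Jordan curves.*

Indeed, by [14, Thms. 21.8, 21.11, 28.1] the boundary is $C^1$ and satisfies uniform density estimates, which make $E$ bounded. Its weak curvature is the continuous function $v$, so it is $C^2$. We always use this representative.

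**Proposition 2** (Bonnesen's inequality [18]). *If $E$ is the interior of a rectifiable Jordan curve, with inradius $R_-$ and circumradius $R_+$, then $\operatorname{Per}(E)^2-4\pi|E|\ge\pi^2(R_+-R_-)^2$.*

**Definition 1.** For a $C^2$ Jordan curve $\Gamma$ with outer normal $n$, we set

$$K(x,y)=\frac{n(y)\cdot(y-x)}{\pi|x-y|^2},\qquad \mathcal W(\Gamma)=\int_\Gamma\int_\Gamma K(x,y)K(y,x)\,d\mathcal H^1(x)\,d\mathcal H^1(y).$$

This is $2/\pi^2$ times the Möbius invariant energy of O'Hara and Solanes [17]. It differs from O'Hara's knot energy; see [15, Prop. 3.3] for the relation between the two. The next bound is known (cf. [17]), and we recall a short proof.

**Proposition 3.** *We have $\mathcal W(\Gamma)\ge1$, with equality for circles.*

*Proof.* The bounded kernel $K$ defines the Neumann–Poincaré operator on $L^2(\Gamma)$, and $\mathcal W(\Gamma)=\operatorname{tr}K^2$. The eigenvalues of $K$ are real by Plemelj's theorem [12], and $K1=1$ by Gauss' formula. By Lidskii's theorem [20], $\operatorname{tr}K^2$ is the sum of the squared eigenvalues, so it is at least $1$. On the unit circle $K\equiv1/(2\pi)$. ∎

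### 1.2 Organization of the paper

We start with a maximum principle, which places the minimizer in $L^1\cap L^\infty$ and settles existence. We then bound from below the rate at which the Poisson semigroup dissipates perimeter, and deduce the estimate for level lines.

Comparing that estimate with the optimality condition on large discs gives the loss of mass and the positivity. It also shows that low level-sets are almost round. This lets us treat the far field as a perturbation of a radial problem and find its exact decay. We close with remarks on the limit $\alpha\to0$ and on higher dimensions.

## 2 Existence of minimizers and a maximum principle

The proof below compares truncations of the minimizer with their evolution under $P_t$. This is in the spirit of the flow interchange technique [16]; see [4] for a maximum principle for the total variation with a Wasserstein data term.

**Proposition 4.** *For $f\in L^1\cap L^\infty$, problem $(P_\alpha)$ has a unique minimizer $u$. It satisfies $\|u\|_{L^1}\le\|f\|_{L^1}$ and $\|u\|_{L^\infty}\le\|f\|_{L^\infty}$, and $u\ge0$ if $f\ge0$. Moreover, with*

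$$\mu:=\frac{f-u}{\alpha},\qquad v:=I\mu,$$

*we have*

$$\Big|\int v\phi\Big|\le\mathrm{TV}(\phi)\qquad\text{for all }\phi\in L^1\cap L^\infty,\tag{2.1}$$

*and for every $s>0$ the sets $E=\{u>s\}$ and $E=\{u\ge s\}$ satisfy $\operatorname{Per}(E)=\int_Ev$.*

*Proof.* We first minimize $\frac12\|u-f\|_-^2+\alpha\mathrm{TV}(u)$ over the Hilbert space $X=\{u\in L^2:\|u\|_-<\infty\}$. The functional is strictly convex and weakly lower semicontinuous, and it is coercive by the Sobolev inequality. Its unique minimizer $u$ satisfies

$$|\langle\mu,\phi\rangle_-|\le\mathrm{TV}(\phi)\ \text{ for }\phi\in X,\qquad\langle\mu,u\rangle_-=\mathrm{TV}(u).$$

For $s,h>0$ let $g=\min\{(u-s)^+,h\}\in L^1\cap L^\infty\subset X$. The coarea formula gives $\mathrm{TV}(u)=\mathrm{TV}(g)+\mathrm{TV}(u-g)$, which forces

$$\langle\mu,g\rangle_-=\mathrm{TV}(g).\tag{2.2}$$

Since $\langle\mu,P_tg\rangle_-\le\mathrm{TV}(P_tg)\le\mathrm{TV}(g)$, we obtain from (1.1)

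$$0\le\langle\mu,\Lambda_tg\rangle_-=\frac1t\int_0^t\!\!\int\mu\,P_{t'}g\,dx\,dt'\ \longrightarrow\ \int\mu g\qquad(t\to0).$$

Dividing by $h$ and letting $h\to0$ yields $\int_{\{u>s\}}(f-u)\ge0$. Therefore

$$\int(u-s)^+\le\int(f-s)^+\qquad\text{for all }s>0.$$

The same holds for $-u$ and $-f$, and the norm bounds and the sign property follow. In particular $u\in L^{4/3}$. Every $L^{4/3}$ function of finite total variation lies in $X$, so $u$ is the unique solution of $(P_\alpha)$.

Now $\mu\in L^1\cap L^\infty$, so $v$ is bounded and continuous and (2.1) holds. In (2.2) we have $g/h\to1_{\{u>s\}}$ in $L^1$, and lower semicontinuity gives $\operatorname{Per}(\{u>s\})\le\int_{\{u>s\}}v$. The opposite inequality is (2.1). Replacing $s$ by $s-h$ treats $\{u\ge s\}$. ∎

In what follows we write

$$\mathcal D(\phi):=\mathrm{TV}(\phi)-\int v\phi\ \ge0,\qquad\mathcal D(E):=\mathcal D(1_E),\qquad\mathcal E:=\{E:\ 0<|E|<\infty,\ \mathcal D(E)=0\}.$$

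## 3 Every level line has a cost

So far we only used that $P_t$ does not increase the total variation. We now quantify the decrease.

**Lemma 1.** *If $D$ is the interior of a $C^2$ Jordan curve $\Gamma$, then*

$$\liminf_{t\to0}\frac{\operatorname{Per}(D)-\mathrm{TV}(P_t1_D)}{2\pi t}\ \ge\ \mathcal W(\Gamma).$$

*Proof.* The quotient equals

$$Q_t=\int_{\mathbb R^2}\left(\int_\Gamma k_t(y-x)\,d\mathcal H^1(x)-\Big|\int_\Gamma k_t(y-x)\,n(x)\,d\mathcal H^1(x)\Big|\right)dy.$$

Let $\tau=(\cos\theta,\sin\theta)$ with $0\le\theta<\pi$. Almost every line $\ell$ of direction $\tau$ crosses $\Gamma$ transversally, in finitely many points $x_1,x_2,\dots$ ordered along $\tau$. The sign of $n(x_i)\cdot\tau$ is $(-1)^i$.

We apply the identity $|\xi|=\frac12\int_0^\pi|\xi\cdot\tau|\,d\theta$ to $n(x)$ in the first term of $Q_t$, and to the vector integral in the second. The area formula for the projection along $\tau$ and the triangle inequality then give

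$$Q_t\ge\frac12\int\!\!\int_{\mathbb R^2}\Big(\sum_ik_t(y-x_i)-\Big|\sum_i(-1)^ik_t(y-x_i)\Big|\Big)\,dy\,d\ell .$$

Here $d\ell=dp\,d\theta$, with $p\in\mathbb R$ the offset of the line. The integrand is nonnegative, so by Fatou's lemma $\liminf Q_t$ is at least the same expression with $t=0$.

Fix $\ell$ and $y\notin\Gamma$, and put $a_i=k_0(y-x_i)$. A disc meets $\ell$ in an interval, so for each $\lambda>0$ the indices with $a_i>\lambda$ are consecutive. Hence $\sigma(\lambda)=\sum_{a_i>\lambda}(-1)^i$ takes values in $\{-1,0,1\}$, and

$$\Big|\sum_i(-1)^ia_i\Big|\le\int_0^\infty|\sigma|\,d\lambda=\int_0^\infty\sigma^2\,d\lambda=\sum_ia_i+\sum_{i\ne j}(-1)^{i+j}\min(a_i,a_j).$$

Splitting the plane along the bisector of $x_i$ and $x_j$, we compute

$$\int_{\mathbb R^2}\min(a_i,a_j)\,dy=\frac2{4\pi^2}\int_{\{y_1>|x_i-x_j|/2\}}\frac{dy}{|y|^3}=\frac2{\pi^2|x_i-x_j|}.$$

Therefore

$$\liminf_{t\to0}Q_t\ge-\frac1{\pi^2}\int\sum_{i\ne j}\frac{(-1)^{i+j}}{|x_i-x_j|}\,d\ell .$$

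The map sending $(x,x')\in\Gamma\times\Gamma$ to the line through $x$ and $x'$ has Jacobian $|n(x)\cdot\tau|\,|n(x')\cdot\tau|/|x-x'|$, see [19]. By the area formula, the right hand side is

$$-\frac1{\pi^2}\int_\Gamma\int_\Gamma\frac{(n(x)\cdot\tau)(n(x')\cdot\tau)}{|x-x'|^2}\,d\mathcal H^1\,d\mathcal H^1=\mathcal W(\Gamma).$$

The change of variables is justified because this integrand is bounded. For the representation of the energy by lines, see also [17]. ∎

Let $E\in\mathcal E$. By Proposition 1 its boundary consists of Jordan curves $\Gamma_1,\dots,\Gamma_N$, with interiors $D_j$. We have $1_E=\sum_j\epsilon_j1_{D_j}$ a.e., where $\epsilon_j=1$ if $E$ lies on the inner side of $\Gamma_j$ and $\epsilon_j=-1$ otherwise.

**Theorem 1.** *Let $f\in L^1\cap L^\infty$ and $E\in\mathcal E$. Then each boundary curve of $E$ satisfies*

$$\epsilon_j\int_{D_j}(f-u)>\alpha\,\mathcal W(\Gamma_j)\ge\alpha.\tag{3.1}$$

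*In particular, if $s>0$ and $E=\{u>s\}$ has positive measure, then*

$$N\le\sum_{j=1}^N\mathcal W(\Gamma_j)<\frac1\alpha\int(f-s)^+ .\tag{3.2}$$

*Proof.* As in [3], we split the identity $\mathcal D(E)=0$ into

$$\sum_j\Big(\operatorname{Per}(D_j)-\epsilon_j\int_{D_j}v\Big)=0.$$

By (2.1) every term vanishes. Fix $D=D_j$. After changing the signs of $f$ and $u$ if necessary, we may assume $\epsilon_j=1$, so that $\mathcal D(D)=0$. Then (1.1) gives

$$\int_D\mu=\lim_{t\to0}\int v\,\Lambda_t1_D=\lim_{t\to0}\left(\frac{\operatorname{Per}(D)-\mathrm{TV}(P_t1_D)}{2\pi t}+\mathcal D(k_t*1_D)\right).$$

In view of Lemma 1, it remains to show that $\liminf_{t\to 0}\mathcal D(k_t*1_D)>0$.

Write $k_t*1_D=\frac1{2\pi t}-g_t$, with $g_t=k_t*1_{\mathbb R^2\setminus D}$. By the isoperimetric inequality, $\mathcal D(F)\ge\omega(|F|)$, where $\omega(a)=(\sqrt{4\pi a}-a\|v\|_{L^\infty})^+$. The coarea formula then yields

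$$\mathcal D(k_t*1_D)=\int_0^{1/(2\pi t)}\mathcal D(\{g_t<\lambda\})\,d\lambda\ \ge\int_0^{1/(2\pi t)}\omega\big(|\{g_t<\lambda\}|\big)\,d\lambda .$$

As $t\downarrow0$, the functions $g_t$ increase to $g_0$. This limit is infinite outside $\overline D$, and smooth in $D$ with $\Delta g_0>0$. So the sets $\{g_0=\lambda\}$ are null. It follows that $|\{g_t<\lambda\}|\to|\{g_0<\lambda\}|$, and that the latter grows continuously from $0$ to $|D|$. Since $\omega>0$ at small positive arguments, Fatou's lemma gives a positive lower limit.

This proves (3.1). Summing over $j$ and using $\int_E(f-u)\le\int(f-s)^+$ gives (3.2). ∎

**Remark 1.** By symmetry the theorem also applies to the sets $\{u<-s\}$, and (3.1) can be summed across different levels. Any family of such level lines with pairwise disjoint interiors has at most $2\|f\|_{L^1}/\alpha$ members.

**Example 1.** The factor $1/\alpha$ in (3.2) is optimal for every $N$. Take $\alpha=1$ and a bounded, compactly supported $g\ge0$ with $\int g=1+\varepsilon$. Let $f=\sum_{j=1}^Ng(\cdot-x_j)$, with disjoint supports. Since $(2\pi R)^{-1}\int_{B_R}Ig\to\int g$, we can fix $R$ with $\int_{B_R}Ig>2\pi R$.

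If $u\le s$ on $B(x_j,R+s^{-1/2})$, then $Iu\le(2\pi+\|f\|_{L^1})\sqrt s$ on $B(x_j,R)$. For a small $s$, independent of the centers, this contradicts $\mathcal D(B(x_j,R))\ge0$. Hence $\{u>s\}$ meets each of the discs $B(x_j,R+s^{-1/2})$. Its perimeter is at most $\|v\|_{L^\infty}\|f\|_{L^1}/s$, which is also bounded independently of the centers. For distant centers it thus has at least $N$ components, while $\int f=N(1+\varepsilon)$.

## 4 Loss of mass and of compact support

The kernel $1/|x|$ of $\mathcal R^*\mathcal R$ is also the curvature of the circle of radius $|x|$. For this reason, large discs give an upper bound for $\int\mu$ that exactly matches Theorem 1. We set

$$Z(r):=\mathcal D(B_r)\ge0,\qquad w(x):=v(x)-\frac1{|x|},\qquad\text{so that}\quad Z(r)=-\int_{B_r}w.$$

Let $\psi=\frac1{2\pi}I1_{B_1}$. Then $0\le\psi\le1$, and $\psi(y)=\frac1{2\pi}\int_0^{2\pi}(1-|y|^2\sin^2\theta)^{1/2}d\theta$ for $|y|<1$. In particular $1-\psi(y)=\frac14|y|^2+O(|y|^4)$ near the origin, and $1-\psi(y)\le|y|^2$ everywhere. By Fubini's theorem,

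$$Z(r)=2\pi r\Big(1-\int\psi(y/r)\,\mu(y)\,dy\Big).\tag{4.1}$$

From now on, a *level-set* means a set $\{u>s\}$ or $\{u\ge s\}$ with $s>0$. Its *radius* is $r(E)=\sqrt{|E|/\pi}$.

**Theorem 2.** *Let $f\in L^1\cap L^\infty$ be nonnegative. Then*

$$\int u=\Big(\int f-\alpha\Big)^+ .$$

*If $\alpha<\int f$, the radii of the level-sets tend to infinity as $s\to0$. Moreover, for each $\varepsilon>0$, all level-sets $E$ of sufficiently large radius $r$ satisfy*

$$B_{(1-\varepsilon)r}\subset E\subset B_{(1+\varepsilon)r}.\tag{4.2}$$

*In particular, $u$ has a positive essential infimum on every bounded set.*

*Proof.* Letting $r\to\infty$ in (4.1) gives $\int\mu\le1$. If $u=0$, this says $\int f\le\alpha$, and the mass formula holds.

Suppose $u\ne0$. Since $u\ge0$, and $\mu=f/\alpha\ge0$ on $\{u=0\}$, Theorem 1 gives

$$1\le\lim_{s\to0}\int_{\{u>s\}}\mu=\int_{\{u>0\}}\mu\le\int\mu\le1.\tag{4.3}$$

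So $\int\mu=1$, which is the mass formula. If $\{u>0\}$ had finite measure, it would belong to $\mathcal E$ by lower semicontinuity. The strict inequality in (3.1) would then contradict (4.3). Hence the radii tend to infinity.

Let $E$ be a level-set of large radius $r$. By (4.3) we have $\int_E\mu<2$, so $\partial E$ is a single Jordan curve by Theorem 1. Put $V=|E\setminus B_r|=|B_r\setminus E|$, and define $\rho$ by $V=\pi(r^2-\rho^2)$. Among subsets of $B_r$ of measure $V$, the integral of $1/|x|$ is smallest on $B_r\setminus B_\rho$. Thus

$$2\pi r-\int_E\frac{dx}{|x|}\ge\int_{B_r\setminus E}\Big(\frac1{|x|}-\frac1r\Big)dx\ge\frac{\pi(r-\rho)^2}r\ge\frac{V^2}{4\pi r^3}.$$

Since $\operatorname{Per}(E)=\int_Ev$, we deduce

$$\big(\operatorname{Per}(E)-2\pi r\big)+\frac{V^2}{4\pi r^3}\ \le\ \operatorname{Per}(E)-\int_E\frac{dx}{|x|}\ =\ \int_Ew.\tag{4.4}$$

The middle quantity is the one underlying the oscillation index of Fusco and Julin [6].

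With $F=E/r$, the identity $\int\mu=1$ gives

$$\frac1r\int_Ew=\int\big(I1_F(y/r)-I1_F(0)\big)\mu(y)\,dy.$$

As $|F|=\pi$, the functions $I1_F$ are uniformly bounded and equicontinuous. So this tends to $0$ as $r\to\infty$. By (4.4), $\operatorname{Per}(E)=2\pi r+o(r)$ and $V=o(r^2)$.

By Proposition 2, the inradius and circumradius of $E$ are both $r+o(r)$. The two corresponding discs are nested, so their centers are at distance $o(r)$ from each other. Since $V=o(r^2)$, they are also at distance $o(r)$ from the origin. This proves (4.2). ∎

## 5 Decay at infinity

In this section $f\ge0$ is bounded with compact support, and $\alpha<\int f$. Dividing $f$ and $u$ by $\alpha$, we assume in the lemmas and proofs that $\alpha=1$. Constants $C$ may depend on $f$.

### 5.1 Comparison with the radial rearrangement

Since $\int\mu=1$, formula (4.1) becomes

$$0\le\frac{rZ(r)}{2\pi}=\int r^2\big(1-\psi(y/r)\big)\big(f(y)-u(y)\big)\,dy.\tag{5.1}$$

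Fatou's lemma gives $\int|y|^2u\le\int|y|^2f<\infty$. The center of the lost mass, $\bar x:=\int y\,\mu(y)\,dy$, is therefore well defined. We translate so that $\bar x=0$.

Let $u^*$ be the radial decreasing rearrangement of $u$, written as a function of the radius. Thus $u^*(\rho)>s$ exactly when $\rho<r(\{u>s\})$. By (4.2), for each $\varepsilon\in(0,1)$,

$$u^*((1+\varepsilon)|x|)\le u(x)\le u^*((1-\varepsilon)|x|)\qquad\text{for a.e. }x\text{ with }|x|\text{ large}.\tag{5.2}$$

We define

$$m(r)=\int_{|x|>r}u(x)\,dx,\qquad m^*(r)=\int_{|x|>r}u^*(|x|)\,dx.$$

Since $u^*$ is nonincreasing and the second moment of $u$ is finite,

$$r^2u^*(7r/8)\le C\,m^*(r/2),\qquad m^*(r)\le m(r)=o(r^{-2}).\tag{5.3}$$

Let $S\subset(0,\infty)$ be the set of positive radii of level-sets, which is unbounded. If $\rho\notin S$ and $s=u^*(\rho)$, then $r(\{u>s\})<\rho<r(\{u\ge s\})$. This open interval misses $S$, and $u^*=s$ on it. So $S$ is closed in $(0,\infty)$, and $u^*$ is constant on every interval disjoint from $S$.

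**Lemma 2.** *For large $r$ we have $m(r)-m^*(r)\le Cr^{-4}$. For large $r\in S$ we have $Z(r)\le Cr^{-3}$.*

*Proof.* By (5.2) and (5.3), $|\mu(y)|\le C|y|^{-4}$ for large $|y|$. The moment conditions $\int\mu=1$ and $\bar x=0$ give

$$w(x)=\int\Big(\frac1{|x-y|}-\frac1{|x|}-\frac{x\cdot y}{|x|^3}\Big)\mu(y)\,dy.$$

The bracket is bounded in absolute value by $C|y|^2|x|^{-3}$ if $|y|\le|x|/2$, and by $|x-y|^{-1}+C|y|^2|x|^{-3}$ otherwise. Hence $|w(x)|\le C|x|^{-3}$ for large $|x|$.

Let $E$ be a level-set of large radius $r$. By (4.2), $E$ and $B_r$ differ only in $\{|x|>r/2\}$. So (4.4) gives

$$\frac{V^2}{4\pi r^3}\le\int_Ew\le-Z(r)+CVr^{-3}.$$

Since $Z\ge0$, it follows that $V\le C$, and then that $Z(r)\le Cr^{-3}$.

For the first claim, write $E_s=\{u>s\}$ and $r_s=r(E_s)$. Then

$$m(r)-m^*(r)=\int_0^\infty\big(|E_s\setminus B_r|-|B_{r_s}\setminus B_r|\big)\,ds.$$

For large $r$, the integrand vanishes when $r_s\le r/2$, by (4.2). The remaining levels are $s<u^*(r/2)$, and for them it is at most $|E_s\setminus B_{r_s}|\le C$. Finally $u^*(r/2)\le Cr^{-4}$ by (5.3). ∎

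The tail of $u$ will be determined by $\int_0^\infty Z(\rho)\rho\,d\rho$. To show that this integral is finite, we must also control $Z$ in the gaps of $S$, which correspond to flat zones of $u$.

### 5.2 A trapezoid inequality

Identifying $\mathbb R^2$ with $\mathbb C$, we define

$$b_t(r,\rho)=r\int_0^{2\pi}k_t(re^{i\theta}-\rho)\cos\theta\,d\theta .$$

For $t>0$ this is minus the radial derivative of $k_t*1_{B_r}$ at radius $\rho$, so

$$k_t*1_{B_r}=\int_0^\infty b_t(r,\rho)\,1_{B_\rho}\,d\rho.\tag{5.4}$$

Integrating (5.4) over the plane and using the symmetry $\rho\,b_t(r,\rho)=r\,b_t(\rho,r)$, we get

$$\int_0^\infty b_t(r,\rho)\,r\,dr=\frac\rho{2\pi t}.\tag{5.5}$$

Pairing $\theta$ with $\pi-\theta$ shows that $b_t$ is positive and increases to $b_0$ as $t\downarrow0$.

Write $(1-q)^{-3/2}=\sum_{n\ge0}c_nq^n$, where $c_n=\prod_{j=1}^n(1+\frac1{2j})$, and set $\gamma_n=c_nc_{n+1}$. Then $\gamma_0=3/2$ and $\gamma_n\ge c_n^2\ge n+1$. Expanding $|1-qe^{i\theta}|^{-3}$ gives

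$$b_0(r,\rho)=\frac1{2\pi}\sum_{n\ge0}\gamma_n\frac{\rho^{2n+1}}{r^{2n+3}}\quad(\rho<r),\qquad b_0(r,\rho)=\frac1{2\pi}\sum_{n\ge0}\gamma_n\frac{r^{2n+2}}{\rho^{2n+4}}\quad(\rho>r).\tag{5.6}$$

The essential point is that every term is a convex function of $r^2$.

For continuous $h$ with $|h(\rho)|\le C\rho$, let

$$L_th(r)=\int_0^\infty b_t(r,\rho)\,h(\rho)\,d\rho-\frac{h(r)}{2\pi t}.$$

If $h(\rho)=\int_{B_\rho}g$ with $|g(x)|\le C/|x|$, then (5.4) gives

$$L_th(r)=-\int g\,\Lambda_t1_{B_r}.\tag{5.7}$$

We apply this with $g=-w$. By (1.1),

$$L_tZ(r)=\frac1t\int_0^t\Big(\int\mu\,P_{t'}1_{B_r}-P_{t'}1_{B_r}(0)\Big)dt'.$$

Thus $L_tZ$ is bounded uniformly in $t$ and $r$. Once $B_r$ contains the support of $f$,

$$\lim_{t\to0}L_tZ(r)=\int_{B_r}\mu-1=m(r).\tag{5.8}$$

For an interval $J=[a,a']$, we denote the error of the trapezoid rule in the variable $r^2$ by

$$T_J[g]=\frac{g(a)+g(a')}2-\frac2{a'^2-a^2}\int_a^{a'}g(r)\,r\,dr .$$

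It vanishes if $g$ is affine in $r^2$, and it is nonnegative if $g$ is convex in $r^2$. Its absolute value is at most the oscillation of $g$ on $J$.

**Lemma 3.** *Let $1<a<a'$ and $J=[a,a']$. Let $h$ be continuous, with $0\le h(\rho)\le C\rho$ and $h(a)=h(a')=0$. Suppose that $L_th(a)$ and $L_th(a')$ stay bounded as $t\to0$. Then*

$$\liminf_{t\to0}T_J[L_th]\ \ge\ \frac3{4\pi}\,T_J[r^{-3}]\int_0^1h(\rho)\rho\,d\rho+\frac{a^2}{4\pi(a'^2-a^2)^2}\int_Jh .$$

*Proof.* Since $h(a)=0$, the values $L_th(a)$ increase to $\int b_0(a,\rho)h(\rho)\,d\rho$, which is therefore finite. The same holds at $a'$. By (5.5), the values of $h$ on $J$ give a nonpositive contribution to $\int_JL_th(r)\,r\,dr$. Hence

$$\int_JL_th(r)\,r\,dr\le\int_{\rho\notin J}h(\rho)\int_Jb_0(r,\rho)\,r\,dr\,d\rho .$$

The right hand side is finite, because convexity bounds the average of $b_0(\cdot,\rho)$ by that of its endpoint values. Consequently

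$$\liminf_{t\to0}T_J[L_th]\ge\int_{\rho\notin J}h(\rho)\,T_J[b_0(\cdot,\rho)]\,d\rho+\frac12\int_Jh(\rho)\,b_0(a,\rho)\,d\rho .$$

In the first integral, each term of (5.6) contributes a nonnegative amount. We keep only $n=0$ and $\rho<1$. In the second integral, $\gamma_n\ge n+1$ gives $b_0(a,\rho)\ge a^2/(2\pi(\rho^2-a^2)^2)$. ∎

The function $Z$ is small on $S$, but it need not vanish there. We will create zeros by subtracting bumps. Fix a smooth $\beta$ supported in $[-1,1]$, with $0\le\beta\le1=\beta(0)$.

**Lemma 4.** *Let $r>0$, $0<\eta\le1/8$ and $\chi(\rho)=\beta\big(\frac{\rho-r}{\eta r}\big)$. Then $|L_t\chi|\le C/(\eta r)$ on $(0,\infty)$, with $C$ independent of $r$, $\eta$ and $t$.*

*Proof.* The field $\zeta(x)=\chi(|x|)\,x/(2\pi|x|^2)$ satisfies $\chi(\rho)=\int_{B_\rho}\operatorname{div}\zeta$. By (5.7), $L_t\chi(r')=-\int_{\partial B_{r'}}\Lambda_t\zeta\cdot n$. Moreover

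$$\Lambda_t\zeta(x)=\frac12\int k_t(y)\big(2\zeta(x)-\zeta(x+y)-\zeta(x-y)\big)\,dy.$$

We have $|\zeta|\le C/r$ and $|D^2\zeta|\le C/(\eta^2r^3)$. Splitting the integral at $|y|=\eta r$ gives $|\Lambda_t\zeta|\le C/(\eta r^2)$, which proves the claim for $r'\le2r$. For $r'>2r$, (5.6) gives $0\le L_t\chi(r')\le\int b_0(r',\rho)\chi(\rho)\,d\rho\le C/r$. ∎

### 5.3 The asymptotic profile

On a gap of $S$ the function $m^*$ is affine in $r^2$, whereas Lemma 3 and (5.8) require $m$ to have a definite trapezoid error. This excludes long gaps, and it bounds $Z$ on the short ones.

**Lemma 5.** *For all large $R\in S$, the set $S$ meets $[\frac76R,\frac72R)$, and*

$$\int_{2R}^{7R}Z(\rho)\,\rho\,d\rho\le C\Big(R\sqrt{m(R/2)}+\frac1R\Big).\tag{5.9}$$

*Proof.* Set

$$\eta=\min\Big\{\frac18,\ \frac1{R^2\sqrt{m(R/2)}}\Big\},\qquad\delta=\eta\,m(R/2)+\frac1{\eta R^4}.$$

By (5.3),

$$\delta\le2R^{-2}\sqrt{m(R/2)}+8R^{-4}=o(R^{-3}).\tag{5.10}$$

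Define $r_0=R$ and $r_{k+1}=\min\big(S\cap[(1+4\eta)r_k,\infty)\big)$. Let $\chi_k(\rho)=\varepsilon_k\beta\big(\frac{\rho-r_k}{\eta r_k}\big)$, where $\varepsilon_k\ge0$ is the largest number for which $\chi_k\le Z$. By Lemma 2, $\varepsilon_k\le Z(r_k)\le CR^{-3}$. By maximality, there is a point $a_k\in[(1-\eta)r_k,(1+\eta)r_k]$ with $Z(a_k)=\chi_k(a_k)$. These intervals are pairwise disjoint.

Fix $k$, and let $J_k=[a_k,a_{k+1}]$ and $h=Z-\chi_k-\chi_{k+1}$. Then $h\ge0$, and $h$ vanishes at both ends of $J_k$. Also $L_th$ is bounded uniformly in $t$. By (5.8) and Lemmas 2 and 4,

$$\limsup_{t\to0}T_{J_k}[L_th]\le T_{J_k}[m]+\frac C{\eta R^4}\le T_{J_k}[m^*]+\frac C{\eta R^4}.$$

Let $s$ be the left limit of $u^*$ at $r_{k+1}$. Then

$$T_{J_k}[m^*]=T_{J_k}[m^*+s\pi r^2]\le2\pi\int_{J_k}|u^*(\rho)-s|\,\rho\,d\rho.$$

We estimate $|u^*-s|$ on three intervals which together cover $J_k$.

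- On $[(1-\eta)r_k,(1+4\eta)r_k]$ it is at most $u^*(7r_k/8)$.
- On $((1+4\eta)r_k,r_{k+1})$, which may be empty, it vanishes because this interval misses $S$.
- On $[r_{k+1},(1+\eta)r_{k+1}]$ it is at most $u^*(7r_{k+1}/8)$.

By (5.3) we get $T_{J_k}[m^*]\le C\eta\,m(R/2)$.

On $(0,1)$ we have $h=Z$. Moreover $\int_0^1Z(\rho)\rho\,d\rho>0$, since $Z(\rho)\ge2\pi\rho-\pi\rho^2\|v\|_{L^\infty}$. Both terms in Lemma 3 are nonnegative, so it yields

$$T_{J_k}[r^{-3}]\le C\delta,\qquad\int_{J_k}h\le C\delta\,\frac{(a_{k+1}^2-a_k^2)^2}{a_k^2}.\tag{5.11}$$

Now consider the indices $k$ with $r_k<8R$, for which $a_k\le9R$. If $a_{k+1}\ge2a_k$, then

$$T_{J_k}[r^{-3}]=\frac{a_k^{-3}+a_{k+1}^{-3}}2-\frac2{a_ka_{k+1}(a_k+a_{k+1})}\ge\frac1{6a_k^3}.$$

For large $R$ this contradicts (5.10) and (5.11). So $a_{k+1}<2a_k$, and hence $r_{k+1}<3r_k$. In particular, the first $r_k$ which is at least $\frac76R$ lies below $\frac72R$.

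For the same indices, (5.11) gives

$$\int_{J_k}Z\le C\delta|J_k|^2+CR^{-3}|J_k|\le C\delta R\,|J_k|.$$

These intervals have disjoint interiors, cover $[2R,7R]$ and lie in $[0,18R]$. Summing, we find $\int_{2R}^{7R}Z(\rho)\rho\,d\rho\le C\delta R^3$. Together with (5.10), this is (5.9). ∎

We can now prove the result on the tail, which we state for general $\alpha$.

**Theorem 3.** *Let $f\ge0$ be bounded with compact support, let $0<\alpha<\int f$, and let $u$ minimize $(P_\alpha)$. Put $\bar x=\frac1\alpha\int x\,(f-u)\,dx$. Then, after modifying $u$ on a null set,*

$$\lim_{|x|\to\infty}|x|^5u(x)=\frac{9\alpha}{8\pi^2}\int_0^\infty\mathcal D\big(B(\bar x,\rho)\big)\,\rho\,d\rho\ \in(0,\infty).$$

*Moreover, the moment of inertia about $\bar x$ is preserved:*

$$\int|x-\bar x|^2u\,dx=\int|x-\bar x|^2f\,dx.$$

*Proof.* We keep the normalizations $\alpha=1$ and $\bar x=0$. Dominated convergence in (5.1) gives $rZ(r)\to\frac\pi2\int|y|^2\mu$. Along $S$ this limit is zero by Lemma 2, which proves the last statement.

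Let $\varphi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ be radial, and let $\Phi=\frac1{2\pi}(-\Delta)^{1/2}\varphi$, so that $I\Phi=\varphi$. The function $\Phi$ is smooth and radial, and it equals $-k_0*\varphi$ off the support of $\varphi$. Since $\Delta|y|^{-3}=9|y|^{-5}$, its radial profile satisfies

$$|\Phi'(\rho)|\le C_\varphi\min(\rho,\rho^{-4}),\qquad\Phi''(0)=\tfrac12\Delta\Phi(0)=-\frac9{8\pi^2}\int\frac{\varphi(y)}{|y|^5}\,dy.$$

Using $\varphi(0)=0$ and Fubini's theorem, we obtain

$$\int\mu(x)\,\varphi(x/R)\,dx=\frac1R\int w(x)\,\Phi(x/R)\,dx=\frac1{R^2}\int_0^\infty\Phi'(\rho/R)\,Z(\rho)\,d\rho .$$

For large $R$ the supports of $f$ and $\varphi(\cdot/R)$ are disjoint, so this reads

$$\int R^5u(Rx)\,\varphi(x)\,dx=-\int_0^\infty R\,\Phi'(\rho/R)\,Z(\rho)\,d\rho.\tag{5.12}$$

Here $|R\,\Phi'(\rho/R)|\le C_\varphi\,\rho\min\{1,(R/\rho)^5\}$.

By Lemma 5, there is a sequence $R_j\in S$ with $\frac76R_j\le R_{j+1}<\frac72R_j$. The intervals $[2R_j,7R_j]$ cover a half-line. We use (5.9) on them twice.

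First, since $m(R)=o(R^{-2})$, the right hand side of (5.9) is bounded. Hence $\int_0^RZ(\rho)\rho\,d\rho\le C\log R$ for large $R$. We insert this in (5.12), with $\varphi\ge1_{B_2\setminus B_1}$, and find $\int_{B_{2R}\setminus B_R}u\le CR^{-3}\log R$. A dyadic sum gives $m(R)\le CR^{-3}\log R$.

Second, with this improved bound, the right hand side of (5.9) at $R_j$ is at most $C(R_j^{-1}\log R_j)^{1/2}$. This is summable in $j$. Therefore

$$c:=\frac9{8\pi^2}\int_0^\infty Z(\rho)\,\rho\,d\rho<\infty,$$

and $c>0$ because $Z\ge0$ is positive near the origin. Dominated convergence in (5.12) now gives

$$\int R^5u(Rx)\,\varphi(x)\,dx\ \longrightarrow\ c\int\frac{\varphi(x)}{|x|^5}\,dx.$$

It remains to make this convergence pointwise. For small $\varepsilon$, choose a radial $\varphi\ge0$ of integral one, supported in $\{1+2\varepsilon<|x|<1+3\varepsilon\}$. On this annulus, (5.2) gives $u(Rx)\le u^*(R)$ for large $R$. Hence $\liminf R^5u^*(R)\ge c(1+3\varepsilon)^{-5}$. In the same way, the annulus $\{1-3\varepsilon<|x|<1-2\varepsilon\}$ gives $\limsup R^5u^*(R)\le c(1-3\varepsilon)^{-5}$. So $R^5u^*(R)\to c$, and (5.2) transfers this limit to $u$. ∎

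## 6 Remarks on convergence and higher dimensions

**Vanishing regularization.** The tails do not prevent strong convergence for exact data. Let $f\in L^1\cap L^\infty$ have finite total variation. Comparing the minimizer $u_\alpha$ with $f$ gives $\mathrm{TV}(u_\alpha)\le\mathrm{TV}(f)$ and $\|u_\alpha-f\|_-\to0$, so $u_\alpha\to f$ in $L^1_{\rm loc}$. Since $\|u_\alpha\|_{L^1}\le\|f\|_{L^1}$, the convergence holds in $L^1(\mathbb R^2)$. This is the property for which a common compact support is assumed in [9, Sec. 4].

**Compact support in dimension $d\ge3$.** The positivity in Theorem 2 is specific to the plane. For the hyperplane Radon transform in $\mathbb R^d$, we normalize the data norm so that $\mathcal R^*\mathcal R$ has kernel $(d-1)/|x|=\operatorname{div}(x/|x|)$.

Let $\mu\in C_c^\infty(\mathbb R^d)$ be radial, and write $\frac{x}{|x|}*\mu=z(|x|)\frac x{|x|}$. Suppose that $|z|\le1=z(R)$ and that $\mu$ is supported in $\overline{B_R}$. Then $\mathcal R^*\mathcal R\mu\in\partial\mathrm{TV}(1_{B_R})$. Hence, for $\lambda>0$, the function $u=\lambda1_{B_R}$ is the reconstruction of $f=u+\alpha\mu$. This $f$ has compact support, and it is nonnegative for large $\lambda$.

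For $d=3$, take a smooth $z$ with values in $[0,1]$, equal to $0$ near the origin and to $1$ on $[1,\infty)$. Since $1/|x|$ is harmonic away from the origin, $\mu=-\frac1{8\pi}\Delta\operatorname{div}\big(z(|x|)x/|x|\big)$ has the required properties with $R=1$.

For $d\ge4$, take a smooth odd $G\not\equiv0$ whose restriction to $\mathbb R^+$ is nonnegative and supported in $[1,\frac65]$. By the range and support theorems for the Radon transform [8], $G'/2$ is the transform of a smooth radial $\mu$ supported in $\overline{B_{6/5}}$, and $\int\mu=0$. The field $x/|x|$ is a multiple of $\int_{S^{d-1}}\operatorname{sign}(x\cdot\theta)\,\theta\,d\theta$, so

$$z(r)=C_d\int_0^rG(p)\,\frac p{r^2}\Big(1-\frac{p^2}{r^2}\Big)^{\frac{d-3}2}dp,\qquad C_d>0.$$

The kernel is nondecreasing in $r$ as long as $r^2\le\frac{d-1}2p^2$. So $z\ge0$ is nondecreasing on $[0,\frac65]$, and it tends to zero at infinity. It therefore attains its maximum at some $R\ge\frac65$, and we rescale $G$ to make this maximum equal to $1$. The resulting reconstruction is compactly supported and has the same mass as $f$, so the mass formula of Theorem 2 also fails for $d\ge4$.
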